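\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Diff}{\textnormal{J}}
\newcommand{\Hess}{\textnormal{H}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{A Short Proof of the Identifiability Theorem\\
for Neural Structural Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Galanti, Nabati and Wolf showed that two random vectors can follow a neural
structural causal model in both directions only if a certain partial
differential equation holds. We give a simpler proof. The backward model forces
one explicit scalar function to be constant, and the equation says that the
derivative of this function is zero. The argument uses Fubini's theorem and the
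chain rule, with no determinant and no smoothness assumption on the backward
noise. It gives the equation at every point where its terms exist, for cause and
effect of any dimensions.

We also show that the products in the equation must be read as tensor
contractions: with ordinary matrix products it fails for Gaussian vectors in the
plane. For smooth positive densities, the equation is sufficient for a backward
model as well as necessary.
\end{abstract}

\section{Introduction}

Observational data can reveal which of two variables causes the other only when
the admissible mechanisms are restricted. Otherwise, each variable can be written
as a function of the other and of an independent noise~\citep{peters2017}. The
usual way to justify a restricted Structural Causal Model (SCM) is to show that a
distribution fitting it in both directions has to solve a differential
equation~\citep{hoyer2008,zhang2009}.

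\citet[Thm.~1]{galanti2020} gave a result of this kind for random vectors whose
mechanisms are neural networks. Their proof changes variables between the two
models, evaluates the determinant of a block Jacobian, and then computes a mixed
block of the Hessian of a log-density.

This note derives the result from one observation. In the backward model, a change
in the effect only translates the conditional law of the (transformed) cause. The
slope of the log-density in the cause is therefore constant at a point that moves
with this translation. The forward model gives a two-term formula for that slope,
and differentiating the formula once produces the equation.

\subsection{Problem Setup}\label{sec:setup}

Suppose that $\mathbb{P}_{X,Y}$ admits a neural SCM in each direction,
\begin{equation}\label{eq:scm}
Y=g_1(f_1(X),E_1),\quad E_1\indep X,
\qquad\qquad
X=g_2(f_2(Y),E_2),\quad E_2\indep Y,
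\end{equation}
where $f_i$ and $g_i$ are fully connected networks with continuous activations. We
call the first model \emph{forward} and the second \emph{backward}.

The equation of \citet{galanti2020} is written in the following notation. The
first layer of $g_i$ multiplies its input by a matrix, so
$g_i(a,e)=\hat g_i(U_ia+V_ie)$, where $\hat g_i$ is the rest of the network,
defined on $\R^{d_i}$. Put $\hat f_i:=U_if_i$, $N_i:=V_iE_i$ and
\begin{equation}\label{eq:notation}
\begin{aligned}
T_1&:=\hat g_1^{-1}(Y), &\quad h_1&:=\hat f_2\circ\hat g_1, &\quad \eta_1&:=\log p_{T_2},\\
T_2&:=\hat g_2^{-1}(X), &\quad h_2&:=\hat f_1\circ\hat g_2, &\quad \eta_2&:=\log p_{N_1}.
\end{aligned}
\end{equation}
These definitions presuppose that each $\hat g_i$ is injective and that $T_2$ and
$N_1$ have densities. We assume this throughout, as \citet[Lem.~3]{galanti2020}
do; the equation cannot be stated otherwise. In this notation, Eq.~\ref{eq:scm}
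gives
\begin{equation}\label{eq:additive}
T_1=h_2(T_2)+N_1,\quad N_1\indep T_2,
\qquad\qquad
T_2=h_1(T_1)+N_2,\quad N_2\indep T_1 .
\end{equation}
All four variables are measurable functions of $(X,Y)$, so it does not matter
whether the two models were given on the same probability space.

We write $\nabla$ for the gradient, $\Diff$ for the Jacobian matrix, and
$\Hess\varphi[a,b]:=\sum_{i,j}a_ib_j\,\partial_i\partial_j\varphi$ for the Hessian
as a bilinear form, which is vector valued when $\varphi$ is. Given a point
$(t_1,t_2)\in\R^{d_1}\times\R^{d_2}$, let $n_1:=t_1-h_2(t_2)$. We call the point
\emph{regular} if the terms of the equation exist there: $h_1$ is differentiable
at $t_1$, the functions $h_2$ and $\eta_1$ are twice differentiable at $t_2$, and
$\eta_2$ is twice differentiable at $n_1$.

\subsection{Related Work}

For scalar additive noise models, \citet{hoyer2008} compute two second derivatives
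of the joint log-density under each of the two models and then eliminate the
backward quantities; see also \citet{peters2014}. \citet{gobler2025} extend the
resulting third-order equation to vectors, in a form that involves the inverse of
a Hessian block.

\citet{zhang2009} treat scalar post-nonlinear models. They apply the
change-of-variables formula and then the criterion of \citet{lin1998}, by which
the log-density of independent variables has a diagonal Hessian. The scalar case
of Eq.~\ref{eq:main} below is an intermediate step of their proof, and
\citet{galanti2020} carry that step over to vectors. These two proofs are the
closest to ours. The idea of examining the joint law of $(T_1,N_2)$ comes from
them.

The gradient of the log-density, or score, was used for causal discovery by
\citet{rolland2022}. \citet{montagna2023} use the fact that, under additive noise,
the score entry of a leaf variable is a function of its noise alone. Our constant
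function is this fact, applied to the backward model and evaluated in the forward
one. In the scalar case, \citet{xi2025} also differentiate the log-density along
curves of constant noise, and they derive identifiability conditions from a
continuity equation. Finally, Eq.~\ref{eq:cross} below is the classical
cross-product characterization of independence. None of these ingredients is new.
Our contribution is to combine them into a short, purely local proof of the
multivariate theorem.

\section{The Univariate Case}\label{sec:uni}

The idea is easiest to see when the variables are scalar, all functions are smooth
and all densities are positive. The general proof does not depend on this section.
By Eq.~\ref{eq:additive}, the log-density of $(T_1,T_2)$ at $(t,u)$ has two
expressions,
\[
\eta_1(u)+\eta_2(t-h_2(u))=\log p_{T_1}(t)+\log p_{N_2}(u-h_1(t)).
\]
The $u$-derivative of the right side depends only on $u-h_1(t)$. Hence
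\[
\eta_1'(u)-\eta_2'(t-h_2(u))\,h_2'(u)
\quad\text{is constant along each curve } u=n+h_1(t).
\]
Its derivative along such a curve is
$\eta_1''h_1'-\eta_2''\,(1-h_2'h_1')\,h_2'-\eta_2'h_2''h_1'$, which must
therefore vanish. This is the scalar form of the equation.

\section{The Multivariate Case}\label{sec:multi}

The same function is constant in any dimension, and no global smoothness or
positivity is needed to see it. The proofs are in Appendix~\ref{app:analysis}.

\begin{restatable}[Identifiability of neural SCMs]{theorem}{identif}\label{thm:main}
Let $\mathbb{P}_{X,Y}$ admit neural SCMs in both directions, as in
Sec.~\ref{sec:setup}. Let $(t_1,t_2)$ be a regular point, $A:=\Diff h_1(t_1)$ and
$B:=\Diff h_2(t_2)$. Then, for all $v\in\R^{d_1}$ and $w\in\R^{d_2}$,
\begin{equation}\label{eq:main}
\Hess\eta_1[Av,w]-\Hess\eta_2[v,Bw]+\Hess\eta_2[BAv,Bw]
-\nabla\eta_2\cdot\Hess h_2[Av,w]=0,
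\end{equation}
where the derivatives of $\eta_1$ and $h_2$ are taken at $t_2$ and those of
$\eta_2$ at $n_1$.
\end{restatable}

\citet{galanti2020} work with three-times differentiable activations and
densities. In that case every point with $p_{T_2}(t_2)\,p_{N_1}(n_1)>0$ is
regular, and at the other points the equation is undefined.
Thm.~\ref{thm:main} thus contains their theorem. It also allows $d_1\neq d_2$, and
it covers activations such as the leaky ReLU away from their kinks.

\subsection{Analysis}\label{sec:analysis}

\paragraph{Reading the equation}
In the present notation, \citet{galanti2020} print the equation as
\begin{equation}\label{eq:printed}
\Hess\eta_1\cdot A-\Hess\eta_2\cdot B+\Hess\eta_2\cdot B\cdot A\cdot B
-\nabla\eta_2\cdot\Hess h_2\cdot A=0 .
\end{equation}
Eq.~\ref{eq:main} has the same four terms, with the same factors in the same
order, and it specifies the argument of the Hessian on which each factor acts. Its
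matrix form is
\begin{equation}\label{eq:matrix}
(\Hess\eta_1)A-B^{\top}(\Hess\eta_2)+B^{\top}(\Hess\eta_2)BA
-\Big(\sum_k\partial_k\eta_2\,\Hess h_{2,k}\Big)A=0,
\end{equation}
where $h_{2,k}$ is the $k$th coordinate of $h_2$. For scalars there is no
difference between the two. For vectors, Eq.~\ref{eq:printed} is false if its dots
are taken to be matrix products, so it has to be understood as
Eq.~\ref{eq:main}.

\begin{restatable}{proposition}{reading}\label{prop:reading}
There is a pair of jointly Gaussian vectors in $\R^2$ that admits neural SCMs with
identity activations in both directions, and for which Eq.~\ref{eq:printed}, read
with ordinary matrix products, fails at every point.
\end{restatable}

\paragraph{Comparison with earlier proofs}
The proof of \citet{galanti2020} forms the block Jacobian of the map
$(N_2,T_1)\mapsto(N_1,T_2)$, evaluates its determinant by a theorem of
\citet{silvester2000}, and applies the change-of-variables formula. The
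determinant theorem requires square blocks, and the formula requires a
differentiable map. All three steps disappear here, since we only translate one
variable while the other is held fixed. The matrix-valued Hessian computation
becomes the derivative of a scalar function, which also determines where the
transposes go.

The route of \citet{hoyer2008} has no determinant either. For vectors, however, it
calls for four Hessian blocks, two from each model, followed by the elimination of
the Hessian of $\log p_{N_2}$. The existence of that Hessian is not a hypothesis
of the theorem and would need its own argument. In our proof, the densities of
$T_1$ and $N_2$ cancel before any derivative is taken.

\paragraph{A converse}
When every point is regular, the proof can be run backwards. The equation is then
equivalent to the independence of the backward noise.

\begin{restatable}{proposition}{converse}\label{prop:converse}
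Let $T_1=h_2(T_2)+N_1$ with $N_1\indep T_2$, and let $h_2$, $\eta_1$ and $\eta_2$
be twice differentiable everywhere. If a differentiable map
$h_1:\R^{d_1}\to\R^{d_2}$ satisfies Eq.~\ref{eq:main} for all $t_1,t_2,v,w$, then
$N_2:=T_2-h_1(T_1)$ is independent of $T_1$.
\end{restatable}

\section{Summary}

The differential equation for reversible neural SCMs says that the score of the
transformed cause is constant along the level sets of the backward noise. This
gives a proof with no auxiliary lemmas, valid wherever the equation makes sense.
As in the original theorem, the equation involves the backward networks. We make
no claim about how rare its solutions are, and we do not treat the separate
results of \citet{galanti2020} on recovering the noise from a trained model.

\appendix

\section{Analysis}\label{app:analysis}

\subsection{Terminology and Notations}

As usual, a function is twice differentiable at a point if it is finite and
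differentiable near that point and its derivative is differentiable at the point.
Densities and null sets refer to Lebesgue measure. If $(Z,W)$ has a density
$r(z,w)$ and $h$ is measurable, then $(Z,W+h(Z))$ has the density $r(z,w-h(z))$:
by Fubini's theorem we may integrate over $w$ first, and for fixed $z$ the map is
a translation. We refer to this as \emph{translating} $W$.

\subsection{Proofs for the Results}

\identif*

\begin{proof}
In the forward model, $(T_2,N_1)$ has the density $p_{T_2}\,p_{N_1}$. Translating
$N_1$ by $h_2(T_2)$, and then $T_2$ by $-h_1(T_1)$, shows that $(T_1,N_2)$ has the
density
\begin{equation}\label{eq:q}
q(t,n):=p_{T_2}(u)\,p_{N_1}(t-h_2(u)),\qquad u=n+h_1(t).
\end{equation}
In the backward model $T_1\indep N_2$, so $q$ is almost everywhere a function of
$t$ times a function of $n$. Hence, for almost all $(t,t',n,n')$,
\begin{equation}\label{eq:cross}
q(t,n)\,q(t',n')=q(t',n)\,q(t,n').
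\end{equation}
Let $n_2:=t_2-h_1(t_1)$. As $(t_1,t_2)$ is regular and $h_1$ is continuous, near
$(t_1,n_2)$ the function $q$ is positive, continuous, and differentiable in $n$.
By continuity, Eq.~\ref{eq:cross} holds for all $t,t'$ near $t_1$ and all $n,n'$
near $n_2$.

Take logarithms in Eq.~\ref{eq:cross} and differentiate in $n$, at $n_2$ and in the
direction $w$. The terms with $n'$ drop out and leave $S(t)=S(t')$, where
\begin{equation}\label{eq:S}
S(t):=\nabla\eta_1(u)\cdot w-\nabla\eta_2(t-h_2(u))\cdot\Diff h_2(u)\,w,
\qquad u=n_2+h_1(t).
\end{equation}
Thus $S$ is constant near $t_1$. When $t$ passes through $t_1$ with velocity $v$,
the point $u$ passes through $t_2$ with velocity $Av$, and $t-h_2(u)$ passes
through $n_1$ with velocity $v-BAv$. By the chain rule,
\[
0=\nabla S(t_1)\cdot v
=\Hess\eta_1[Av,w]-\Hess\eta_2[v-BAv,Bw]-\nabla\eta_2\cdot\Hess h_2[Av,w].
\qedhere
\]
\end{proof}

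\reading*

\begin{proof}
Let $X$ and $N_1$ be independent standard Gaussian vectors in $\R^2$, and put
\[
B:=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad A:=\tfrac12B^{\top},\qquad
Y:=BX+N_1,\qquad N_2:=X-AY .
\]
Since $B^{\top}BB^{\top}=B^{\top}$, we get
$\Cov(N_2,Y)=B^{\top}-A(BB^{\top}+I)=0$, so the jointly Gaussian vectors $N_2$ and
$Y$ are independent. Hence $Y=BX+N_1$ and $X=AY+N_2$ are neural SCMs with identity
activations. Each $\hat g_i$ is the identity, $h_1(t)=At$, $h_2(u)=Bu$,
$\Hess h_2=0$ and $\Hess\eta_1=\Hess\eta_2=-I$. With matrix products, the left
side of Eq.~\ref{eq:printed} is
\[
-A+B-BAB=\tfrac12(B-B^{\top})\neq0 .
\]
In contrast, the left side of Eq.~\ref{eq:matrix} is $-A+B^{\top}-B^{\top}BA=0$.
\end{proof}

\converse*

\begin{proof}
The derivation of Eq.~\ref{eq:q} and the computation of $\nabla S$ did not use the
backward model. By Eq.~\ref{eq:main}, for every $n_2$ and $w$, the function
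$S(t)=\nabla_n\log q(t,n_2)\cdot w$ has zero gradient on $\R^{d_1}$, so
$S(t)=S(0)$. It follows that $\log q(t,n)-\log q(0,n)$ has zero gradient in $n$
and depends on $t$ alone. The density $q$ of $(T_1,N_2)$ is therefore a function
of $t$ times a function of $n$, that is, $T_1\indep N_2$.
\end{proof}

\end{document}
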